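\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\bf\Large Sharp Limits of Regime-Switching Langevin Monte Carlo\\[3pt]
on a Two-Component Gaussian Mixture}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regime-switching Langevin Monte Carlo (RS-LMC) is the unadjusted Langevin algorithm with random stepsizes that are independent of the noise. The guarantees of Wang, Wang and Zhu require a strongly log-concave target and small steps, whereas large steps are used in practice to move between modes. We determine how far switching can go on an unequally weighted mixture of two Gaussians with identity covariance and means $\pm\mu e_1$, from a standard Gaussian start. Let $K_*$ be the least number of iterations in which some such stepsize sequence, bounded by $H$, reaches a fixed 2-Wasserstein accuracy. For fixed weights and dimension and $\mu\to\infty$, we prove
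\[
\log K_*=(1+o(1))\,\mu^2/H+\mathcal O(\log\mu)\qquad\text{when }H/\log^2\mu\to\infty,
\]
and $\log K_*=\Omega(\mu^2/\log^2\mu)$ when $H=\mathcal O(\log^2\mu)$. Polynomial complexity is therefore possible exactly when $H=\Omega(\mu^2/\log\mu)$. In contrast, the kinetic algorithm reaches polynomial complexity at the fixed stepsize $2$ by switching only its friction, along a schedule tuned to the target. Both constructions are explicit. They mark the limits of the method and are not practical samplers.
\end{abstract}

\section{Introduction}

Many tasks in Bayesian learning require samples from a density
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad x\in\mathbb R^d,
\end{equation}
given access to $\nabla f$. \emph{Langevin Monte Carlo} (LMC) \cite{Dal17,DM17} produces them by the recursion
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-h_k\nabla f(x_k)+\sqrt{2h_k}\,\xi_k,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors. Wang, Wang and Zhu \cite{WWZ25} introduced \emph{regime-switching Langevin Monte Carlo} (RS-LMC), in which $h_k=\eta\beta_k$ for a finite Markov chain $(\beta_k)$ independent of the noise. They also introduced two kinetic versions. One of them, \emph{frictional-regime-switching kinetic Langevin Monte Carlo} (FRS-KLMC), keeps the stepsize fixed and switches the friction.

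Their polynomial complexity bound for RS-LMC assumes that $f$ is smooth and strongly convex, and that every regime is a stable stepsize. Under these assumptions a constant stepsize already has a better guarantee, namely $\tilde{\mathcal O}(\sqrt d/\epsilon)$ iterations \cite{PW26} against $\tilde{\mathcal O}(d/\epsilon^2)$. The case for varying the stepsize, however, rests largely on occasional \emph{large} steps. Such steps accelerate gradient descent \cite{AP23,AP24}, and the cyclical schedules of \cite{ZLZ20}, one of the motivations of \cite{WWZ25}, use them to travel between modes. We therefore ask whether the polynomial guarantee extends beyond log-concavity once large regimes are allowed, and how large they must be.

We answer this for the basic multimodal example, a mixture of $\cN(\mu e_1,I_d)$ and $\cN(-\mu e_1,I_d)$ with unequal weights. Its barrier has height about $\mu^2/2$, so the Langevin diffusion is metastable; see \cite{BEGK04} for the general theory. The target is not hard in itself: simulated tempering, which uses values of $f$, samples it in polynomial time \cite{GLR18}. The question is what can be done by stepsizes alone.

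The closest earlier work is that of Wang, Liu, Smith and Atchad\'e \cite{WLSA24} on cyclical tempering. They prove that it recovers the shape of each mode under local mixing assumptions, and they show by simulation that it misses the weights of a mixture with unequal variances. It is also well known that $\nabla f$ barely depends on the weights near the modes \cite{SE19,DMWC26}. This gives no lower bound for \eqref{eq:lmc}, because large steps can repeatedly place the iterate on the barrier, where $\nabla f$ does reveal the weights. Recent lower bounds for Langevin discretizations \cite{Bou26,CCLZ26} concern fixed parameters and log-concave targets. We know of no earlier lower bound for this mixture that covers all stepsize sequences below a given maximum, and of no earlier stepsize or friction schedule that samples it in polynomial time.

We prove the following, for fixed weights, dimension and accuracy, a standard Gaussian start, and $\mu\to\infty$.
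\begin{itemize}
\item For any stepsizes in $(0,H]$ that are independent of the noise, $K$ iterations recover at most a fraction $\zeta=\sqrt{H\log(K\mu)}/\mu$ of the log-odds between the modes. This holds for $\zeta\le1$, up to an error that vanishes when $H/\log^2\mu\to\infty$ (Theorem~\ref{thm:lower}). The schedule may be tuned to the target.
\item For $\log^2\mu\le H\le\mu^2/\log\mu$, a periodic schedule with four stepsizes, followed by a short final phase, attains this trade-off up to a polynomial factor in $K$ (Theorem~\ref{thm:upper}). This identifies the exponent $\mu^2/H$, with its constant, and the threshold $H\asymp\mu^2/\log\mu$ for polynomial complexity (Corollary~\ref{cor:complexity}).
\item FRS-KLMC with stepsize $2$ and a tuned friction sequence has polynomial complexity (Theorem~\ref{thm:kinetic}), while RS-LMC with bounded stepsizes needs $\exp(\Omega(\mu^2/\log^2\mu))$ iterations.
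\end{itemize}

Section~\ref{sec:lmc} treats RS-LMC, Section~\ref{sec:klmc} treats FRS-KLMC, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}. They use no result of \cite{WWZ25}.

\paragraph{Notations.}
\begin{itemize}
\item $\nu_K$ is the law of $x_K$, $x_{K,1}$ is its first coordinate, and $\cW_2$ is the 2-Wasserstein distance.
\item $\phi_v$ is the density of $\cN(0,v)$, and $\E[X;A]:=\E[X\mathbf 1_A]$.
\item The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the number $\theta_{\max}$ below.
\end{itemize}

\section{Regime-Switching Langevin Monte Carlo on a Gaussian Mixture}\label{sec:lmc}

\subsection{Assumptions}

\begin{assumption}[Target]\label{as:target}
For some $\mu\ge2$ and $0<|\theta|\le\theta_{\max}$,
\[
\pi=\pi_w:=w\,\cN(\mu e_1,I_d)+(1-w)\,\cN(-\mu e_1,I_d),\qquad w=\frac1{1+e^{-2\theta}}.
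\]
\end{assumption}

\begin{assumption}[Stepsizes]\label{as:steps}
For some $H\ge1$, the sequence $(h_k)$ takes values in $(0,H]$ and is independent of $(x_0,\xi_0,\xi_1,\dots)$. Its law is otherwise arbitrary and may depend on $\mu$ and $\theta$.
\end{assumption}

Assumption~\ref{as:steps} covers RS-LMC with any number of regimes and any generator matrix, as long as $\eta\beta_{\max}\le H$. It also covers deterministic schedules, including cyclical ones. Under Assumption~\ref{as:target} we have $\nabla f(x)=x-\mu\tanh(\mu x_1+\theta)e_1$. The first coordinate thus evolves on its own, by
\begin{equation}\label{eq:F}
x\mapsto F_h(x)+\sqrt{2h}\,\xi,\qquad F_h(x):=(1-h)x+h\mu\tanh(\mu x+\theta).
\end{equation}
The weights enter only by moving the barrier from $0$ to $-b$, where $b:=\theta/\mu$.

\subsection{Lower Bound Analysis}

For a run of $K\ge1$ iterations, define
\begin{equation}\label{eq:zeta}
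\zeta:=\frac{\sqrt{H\log(K\mu)}}{\mu},\qquad \omega:=\frac1{\log\mu}+\frac{\zeta\log\mu}{\sqrt H}.
\end{equation}
A \emph{block} consists of $n\ge0$ steps of size less than $1$, followed by one step of size in $[1,H]$. The noise of the last step has variance at least $2$, so at the end of a block the law of the first coordinate has the form $\sigma*\cN(0,1)$. We track how far $\sigma$ is from its mirror image.

\begin{proposition}[Recursive Asymmetry Bound]\label{prop:block}
There are constants $c_0,C_0>0$ such that the following holds under Assumption~\ref{as:target} if $\zeta\le1$ and $\omega\le c_0$. Let
\[
\Gamma:=e^{2|\theta|\zeta+C_0\omega},\qquad \mathcal E(\sigma):=\sup_{A\text{ Borel}}\{\sigma(A)-\Gamma\sigma(-A)\}.
\]
For every probability measure $\sigma$ on $\mathbb R$, a deterministic block with $n\le K$ maps $\sigma*\cN(0,1)$ to a law $\sigma'*\cN(0,1)$ with
\[
\mathcal E(\sigma')\le\mathcal E(\sigma)+C\,\frac{n+1}{K\mu}.
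\]
\end{proposition}

The factor $\Gamma$ is not paid again in each block. The reason is that a path can feel $\theta$ only by coming very close to the barrier, and such a path nearly forgets the side it came from. Summing over the blocks gives the lower bound.

\begin{theorem}[Non-Asymptotic Lower Bound for RS-LMC]\label{thm:lower}
Suppose Assumptions~\ref{as:target} and \ref{as:steps} hold, and $x_{0,1}\sim\sigma_0*\cN(0,1)$ for a symmetric law $\sigma_0$. If $\zeta\le1$, then
\[
\max\{\Pp(x_{K,1}\ge1),\ \Pp(x_{K,1}\le-1)\}\le\frac1{1+e^{-2|\theta|\zeta}}+C\omega .
\]
\end{theorem}

\begin{remark}
Suppose $\sigma_0$ is not symmetric, but the same $\sigma_0$ and the same stepsize law are used for $\theta$ and $-\theta$. By reflection, the average of the two masses placed on the heavier side equals the mass obtained from the symmetrization of $\sigma_0$. The bound on that mass therefore holds for at least one of the two targets.
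\end{remark}

The quantity $\mathcal E$ is the one used in approximate differential privacy. The device of absorbing a shift gradually into Gaussian noise comes from \cite{FMTT18,AT23}, and we also use a basic fact from total positivity \cite{Kar68}. The main new estimate is the loss of memory at the barrier (Lemma~\ref{lem:memory}), which is uniform over all sequences of small steps.

\subsection{A Matching Schedule}

We now treat $\zeta$ as a design parameter. Let $N_1:=2\lceil H\rceil$, and let $N_2$ be the largest odd integer with $2N_2+5\le(H-1)(H+2\zeta)-H$. One \emph{period} consists of the stepsizes
\begin{equation}\label{eq:period}
\underbrace{\tfrac52,\dots,\tfrac52}_{N_1},\ \tfrac74,\ H,\ H,\ \underbrace{2,\dots,2}_{N_2},\ \underbrace{\tfrac52,\dots,\tfrac52}_{N_1}.
\end{equation}
After the last period we take $J$ \emph{cooling steps}, of sizes $1,\frac12,\dots,\frac1J$.

The period acts as a rejection sampler. Steps of size $5/2$ act on $|x|$ as a tent map and spread the iterate over both modes; chaos from large steps was used for a related purpose in \cite{KT20}. The first step of size $H$ throws a point on the barrier to about $\pm H\mu+Hb$. The remaining steps test whether the noise has carried it beyond $\pm(H+2\zeta)\mu$. This has probability roughly
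\[
\exp\left(-\frac{(2\zeta\mu\mp Hb)^2}{4H}\right)\approx e^{-\zeta^2\mu^2/H}\,e^{\pm\zeta\theta}.
\]
A point that fails the test returns for another attempt. A point that passes is sent far away, where later periods preserve its sign. The first cooling step then brings it to the mode with that sign.

\begin{theorem}[Non-Asymptotic Upper Bound for RS-LMC]\label{thm:upper}
Suppose Assumption~\ref{as:target} holds with $\theta>0$, and let $0<\zeta_0\le\zeta\le2$. The constants here may depend on $\zeta_0$. Let $\mu\ge C$ and
\[
\log^2\mu\le H\le\frac{\mu^2}{\log\mu},\qquad \mu^{C}e^{\zeta^2\mu^2/H}\le R\le e^{\mu^2/\log\mu},\qquad 1\le J\le e^\mu .
\]
Run $R$ periods and $J$ cooling steps from $x_0\sim\cN(0,I_d)$. Then
\[
\cW_2(\nu_K,\pi_{\hat w})\le\frac C\mu+\frac{\sqrt d}{2J},
\]
where the weight $\hat w$ satisfies
\begin{equation}\label{eq:odds}
-\frac C{\log\mu}\le\log\frac{\hat w}{1-\hat w}-2\zeta\theta\le\frac C{\log\mu}+\frac{CH\log\mu}{\mu^2}.
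\end{equation}
\end{theorem}

The case $\theta<0$ follows by reflection, with the same schedule.

\subsection{Iteration Complexity}

Theorems~\ref{thm:lower} and \ref{thm:upper} together determine the complexity.

\begin{corollary}[Optimal Iteration Complexity for RS-LMC]\label{cor:complexity}
Under Assumption~\ref{as:target}, fix $\theta$, $d$ and $\epsilon>0$, and let $x_0\sim\cN(0,I_d)$. Let $K_*$ be the least $K$ for which some stepsizes satisfying Assumption~\ref{as:steps} give $\cW_2(\nu_K,\pi)\le\epsilon$.
\begin{enumerate}
\item[(i)] There is $c=c(\theta)>0$ such that, for all large $\mu$ and all $H\ge1$,
\[
\log(\mu K_*)\ge\frac{c\mu^2}{H+\log^2\mu}.
\]
\item[(ii)] If $\mu\to\infty$ and $H/\log^2\mu\to\infty$, then
\[
\log K_*=(1+o(1))\frac{\mu^2}{H}+\mathcal O(\log\mu).
\]
\end{enumerate}
In particular, $K_*$ is polynomially bounded in $\mu$ if and only if $H=\Omega(\mu^2/\log\mu)$.
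\end{corollary}

We comment on the role of each ingredient.
\begin{enumerate}
\item \textbf{Dependence on switching.} With a constant stepsize $h$, the density of $x_{K,1}$ is at most $(4\pi h)^{-1/2}$. Accuracy $\epsilon$ then forces $h$ to be bounded in terms of $\epsilon$, and (i) gives $\exp(\Omega(\mu^2/\log^2\mu))$ iterations. Switching with large regimes reduces this to a polynomial.
\item \textbf{Dependence on the regime chain.} No choice of generator matrix or number of regimes can beat the lower bound. Conversely, our schedules are deterministic except for at most one coin toss. They are generated by a finite irreducible chain that starts in a given state and counts the steps. Many of its states carry the same stepsize.
\item \textbf{Dependence on knowledge of the target.} For $\zeta=1$, the period \eqref{eq:period} depends on $H$ alone, and it gives $\hat w=w+o(1)$ whenever $\log^2\mu\le H=o(\mu^2/\log\mu)$. The upper bound in (ii) uses $|\theta|$ to remove this last $o(1)$. All our schedules rely on the components having exactly unit variance, and their intermediate iterates are extremely large.
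\end{enumerate}

\section{Frictional-Regime-Switching Kinetic Langevin Monte Carlo}\label{sec:klmc}

FRS-KLMC \cite{WWZ25} runs the integrator analyzed in \cite{DRD20} with a fixed stepsize $\eta$ and a random friction $\gamma=\gamma_k$:
\begin{align*}
v_{k+1}&=\psi_0(\eta)v_k-\psi_1(\eta)\nabla f(x_k)+\xi^{(v)}_k,\\
x_{k+1}&=x_k+\psi_1(\eta)v_k-\psi_2(\eta)\nabla f(x_k)+\xi^{(x)}_k .
\end{align*}
Here $\psi_0(t)=e^{-\gamma t}$ and $\psi_{i+1}(t)=\int_0^t\psi_i$. In each coordinate, $(\xi_k^{(v)},\xi_k^{(x)})$ is an independent centered Gaussian pair with covariance $2\gamma\int_0^\eta[\psi_0,\psi_1]^\top[\psi_0,\psi_1]\,dt$.

The gradient coefficient $\psi_2(\eta)\le\eta^2/2$ plays the role of $h_k$. The choice $\eta=2$ thus corresponds to $H=2$, for which RS-LMC needs $\exp(\Omega(\mu^2/\log^2\mu))$ iterations.

\begin{theorem}[Iteration Complexity for FRS-KLMC]\label{thm:kinetic}
Under Assumption~\ref{as:target}, fix $\theta$, $d$ and $\epsilon>0$. Let $\eta=2$ and $(x_0,v_0)\sim\cN(0,I_{2d})$. For all large $\mu$ there are $K\le\mu^{500}$ and a random sequence of frictions in $(0,\infty)$, independent of the initial state and the noise, such that $\cW_2(\nu_K,\pi)\le\epsilon$. The sequence depends on $\mu$, $|\theta|$, $d$ and $\epsilon$, but not on which mode is heavier.
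\end{theorem}

We have not optimized the exponent. The source of the gain is that two nearly frictionless steps magnify the position almost without noise, so the displacement $b$ of the barrier can be resolved. In \eqref{eq:lmc}, a step large enough to magnify it also blurs it.

\section{Conclusion}\label{sec:conclusion}

On a mixture of two unit-variance Gaussians with unequal weights, the polynomial guarantee for RS-LMC can be recovered exactly when the largest regime is at least of order $\mu^2/\log\mu$. For $\log^2\mu\ll H\ll\mu^2/\log\mu$, the best possible complexity is $\exp((1+o(1))\mu^2/H)$. Switching the friction avoids this obstruction at a bounded stepsize. Our lower bound concerns the last iterate with exact gradients, and it does not cover state-dependent stepsizes, temperature changes or reweighting. We have not determined the exact order of $\log K_*$ for bounded $H$.

\appendix
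\section{Technical Proofs}\label{sec:proofs}

By reflection we may assume $\theta>0$. Except in the cooling steps, we consider only the first coordinate. We use the odd map
\[
T_h(z):=(1-h)z+h\mu\tanh(\mu z),\qquad\text{for which}\qquad F_h(x)=T_h(x+b)+(h-1)b .
\]

\subsection{Proof of Proposition~\ref{prop:block}}

Put $L:=7\sqrt{\log(K\mu)}$ and $\delta:=(n+1)/(K\mu)$. Then $L\log\mu\le7\omega\mu$ and $H\le\mu^2/\log\mu$. Taking $c_0$ small makes $\mu$ large and $L\log\mu/\mu$ small. We call a quantity \emph{negligible} if it is at most $C(K\mu)^{-2}$. An example is $K^2\mu^2e^{-L^2/2}$.

Let the block consist of $h_0,\dots,h_{n-1}\in(0,1)$ and $h\in[1,H]$, and let $t_j:=h_0+\dots+h_{j-1}$. For $a\in\mathbb R$ and a constant force $q\in\{-b,0,b\}$, let $\Pp^q_a$ be the law of the chain
\begin{equation}\label{eq:chain}
\begin{gathered}
z_0\sim\cN(a,1),\qquad z_{j+1}=T_{h_j}(z_j)+h_jq+\sqrt{2h_j}\,\xi_j\quad(j<n),\\
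Y=T_h(z_n)+(h-1)q+\sqrt{2h-1}\,\xi_n .
\end{gathered}
\end{equation}
For the target with parameter $\pm\theta$ and $x_0\sim\cN(a,1)$, the variables $z_j=x_j\pm b$ follow $\Pp^{\pm b}_{a\pm b}$. The state after the block is $Y$ plus an independent $\cN(0,1)$ variable. Let $P_a^\pm$ denote this law of $Y$. Then $\sigma'=\int P_a^+\,\sigma(da)$, and the mirror image of $P_a^+$ is $P_{-a}^-$.

Fix a measurable $g:\mathbb R\to[0,1]$, and define
\[
\mathcal C:=\Big\{|z|\le\frac1{\mu\log\mu}\Big\},\qquad m:=\min\{|z_j|:j\le n,\ t_j\le\tfrac12\},\qquad M_a^q(r):=\E_a^q[g(Y);m\le r].
\]
We call $\mathcal C$ the \emph{core}. We will use the elementary bound
\begin{equation}\label{eq:tanh}
|\tanh\mu z-\tanh\mu z'|\le Ce^{-2\mu|z|}\qquad\text{if }|z-z'|\le2b.
\end{equation}

\paragraph{Step 1: Two path estimates.}

\begin{lemma}\label{lem:shift}
Let two finite chains, with laws $\Pp$ and $\mathbb Q$, have the same initial law and Gaussian transitions with the same variances. Suppose the mean of step $j$ under $\Pp$ exceeds that under $\mathbb Q$ by $u_j$ standard deviations, where $u_j$ is a function of the past. Then, for any path functional $0\le\Psi\le1$ and any $s,\ell>0$,
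\[
\E_{\Pp}\Big[\Psi;\sum u_j^2\le s^2\Big]\le e^{\ell s+s^2/2}\,\E_{\mathbb Q}\Psi+e^{-\ell^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\xi_j$ be the standardized noises under $\Pp$, and put $U=\sum u_j\xi_j$ and $S=\sum u_j^2$. Then $d\Pp/d\mathbb Q=e^{U+S/2}$. The variable $\exp(\ell U/s-\ell^2S/(2s^2))$ has $\Pp$-mean one, so $\Pp(U>\ell s,\ S\le s^2)\le e^{-\ell^2/2}$.
\end{proof}

\begin{lemma}\label{lem:escape}
Under each $\Pp_a^q$ there is an event $\mathcal G$, whose complement has negligible probability, on which:
\begin{enumerate}
\item[(a)] if $|z_i|\ge L$, then $|z_j|\ge L/2$ for all $j\ge i$;
\item[(b)] if $z_i,\dots,z_{l-1}\notin\mathcal C$ and $t_l-t_i\ge1/2$, then $|z_l|\ge L$;
\item[(c)] if $m>1/(\mu\log\mu)$, then $|z_j|\ge L/2$ whenever $t_j>1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\mu/(4\log\mu)$, so that $V\ge2L$. The variables $\tilde\xi_j=\sgn(z_j)\xi_j$ are independent standard Gaussians. If $z_j\notin\mathcal C$, then $\mu\tanh(\mu|z_j|)-b\ge3V$, and hence
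\[
|z_{j+1}|\ge(1-h_j)|z_j|+3Vh_j+\sqrt{2h_j}\,\tilde\xi_j .
\]
For $i<l$ put $\Pi=\prod_{i\le j<l}(1-h_j)$. The sum $\sum_{i\le j<l}\sqrt{2h_j}\,\tilde\xi_j\prod_{j<j'<l}(1-h_{j'})$ is a centered Gaussian, and by induction on $l$ its variance is at most $2(1-\Pi)$. Let $\mathcal G$ be the event that each such sum is at least $-L\sqrt{2(1-\Pi)}$. Then $\Pp(\mathcal G^c)\le K^2e^{-L^2/2}$. We have $L\sqrt{2(1-\Pi)}\le V(1-\Pi)+L/4$. So on $\mathcal G$, whenever $z_i,\dots,z_{l-1}\notin\mathcal C$,
\[
|z_l|\ge\Pi|z_i|+2V(1-\Pi)-L/4 .
\]
This gives (a) by induction, and it gives (b) because there $\Pi\le e^{-1/2}$. Together they imply (c).
\end{proof}

\paragraph{Step 2: Loss of memory at the barrier.}

\begin{lemma}\label{lem:score}
Let $v_0=1$ and $v_{k+1}=(1-h_k)^2v_k+2h_k$, so that $v_k\in[1,2]$. If $|a|\le\mu$, the density $p_k$ of $z_k$ under $\Pp_a^q$ satisfies $|z+v_k(\log p_k)'(z)|\le4\mu$ for all $z$.
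\end{lemma}

\begin{proof}
This is clear for $k=0$. Assume it for $k$, and write $e(z)=z+v_k(\log p_k)'(z)$. Let $\alpha=1-h_k$, $F=T_{h_k}+h_kq$ and $A=h_k\mu^2\sech^2(\mu z)$. Then $F'=\alpha+A>0$, $|F''|\le2\mu A$ and $A|z|\le h_k\mu$. The density $\tilde p$ of $F(z_k)$ satisfies $\tilde p\circ F=p_k/F'$. With $\tilde v=\alpha^2v_k$, differentiation gives
\[
F+\tilde v\,(\log\tilde p)'\circ F=\frac{\alpha Az}{F'}+h_k(\mu\tanh\mu z+q)+\frac{\alpha^2e}{F'}-\frac{\alpha^2v_kF''}{(F')^2}.
\]
The first two terms have total modulus at most $3h_k\mu$. The last two have total modulus at most $\alpha(4\mu\alpha+4\mu A)/F'=4\mu\alpha$. Hence $\tilde p=\phi_{\tilde v}G$, where $\log G$ is $(4\mu/\tilde v)$-Lipschitz. Finally,
\[
p_{k+1}(z)=(\tilde p*\phi_{2h_k})(z)=\phi_{v_{k+1}}(z)\,\E\,G(\tilde vz/v_{k+1}+\xi'),
\]
where $\xi'$ is a centered Gaussian whose law does not depend on $z$. The logarithm of the last factor is $(4\mu/v_{k+1})$-Lipschitz, as required.
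\end{proof}

\begin{lemma}\label{lem:backward}
Let $q=0$, $k\ge1$ and $t_k\le1/2$. Let $u(y)$ be the density of $z_k$ at $0$ given $z_0=y$. Then $u$ is even, and $u(y)\cosh(\mu y/12)$ is nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
For even integrable functions $U\ge0$ and $W>0$, write $U\prec W$ if $U/W$ is nonincreasing on $[0,\infty)$. This relation is preserved by convolution with $\phi_v$. Indeed, $(U*\phi_v)(t)/(W*\phi_v)(t)$ is the mean of $U/W$ under the law on $[0,\infty)$ proportional to $W(y)\phi_v(y)\cosh(ty/v)$, and this law increases stochastically with $t\ge0$.

Let $0<\tau<1$ and $0<\lambda\le\mu/6$. We claim that
\begin{equation}\label{eq:back}
U\prec\sech(\lambda\,\cdot)\quad\Longrightarrow\quad(U*\phi_{2\tau})\circ T_\tau\prec\sech((1-\tau)\lambda\,\cdot).
\end{equation}
Put $W=\sech(\lambda\,\cdot)*\phi_{2\tau}$ and $G=\sech^2(\lambda\,\cdot)*\phi_{2\tau}$. Write $\sech=\cosh\cdot\sech^2$ and $-\sech'=\sinh\cdot\sech^2$, and complete the square. This gives
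\[
-(\log W)'(t)=\lambda\tanh\left(\lambda t+\frac12\log\frac{G(t+2\tau\lambda)}{G(t-2\tau\lambda)}\right).
\]
Let $t\ge0$. Since $\log G$ is $2\lambda$-Lipschitz, the argument of $\tanh$ is at least $\lambda(t-4\tau\lambda)$. Also $e^{-\lambda^2y^2}\prec\sech^2(\lambda y)$, so $\exp(-\lambda^2y^2/(1+4\tau\lambda^2))\prec G(y)$. Hence the argument is also at least $\lambda t/(1+4\tau\lambda^2)$.

Now take $y\ge0$, $y'=(1-\tau)y$ and $t=T_\tau(y)$. As $\tanh s\ge\frac23\min(1,s)$, we have $t\ge y'+4\tau\lambda\min(1,\lambda y')$. One of the two lower bounds is therefore at least $\lambda y'$. Since $U*\phi_{2\tau}\prec W$ and $T_\tau'\ge1-\tau$,
\[
-\frac d{dy}\log(U*\phi_{2\tau})(T_\tau(y))\ge(1-\tau)\lambda\tanh((1-\tau)\lambda y),
\]
which proves \eqref{eq:back}.

Apply \eqref{eq:back} with $\tau=h_{k-1},\dots,h_0$, starting from $U(y)=(2\varepsilon)^{-1}\mathbf 1_{|y|\le\varepsilon}\sech(\mu y/6)$, and let $\varepsilon\to0$. The lemma follows because $\prod_{j<k}(1-h_j)\ge1-t_k\ge1/2$.
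\end{proof}

\begin{lemma}\label{lem:memory}
Let $q=\pm b$, $|a|\le4L$ and $r>0$. Each of the two numbers $M_a^q(r)$ and $e^{-a^2/2}M_0^q(r)$ is at most $e^{CL(r+1/\mu)}$ times the sum of the other and a negligible quantity.
\end{lemma}

\begin{proof}
For $t_k\le1/2$, let $p_k^a$ be the density of $z_k$ under $\Pp_a^0$, and let
\[
\Lambda_z(a):=\log\E_0^0[e^{az_0}\mid z_k=z]=\frac{a^2}2+\log\frac{p_k^a(z)}{p_k^0(z)}.
\]
For $k\ge1$, the law of $z_0$ given $z_k=0$ has density proportional to $\phi_1u$, and $\phi_1u\prec\sech(\mu\,\cdot/12)$ by Lemma~\ref{lem:backward}. Therefore
\[
e^{\Lambda_0(\pm\mu/24)}\le\frac{\int\cosh(s/2)\sech s\,ds}{\int\sech s\,ds}=\sqrt2 .
\]
This bound is trivial for $k=0$. By Lemma~\ref{lem:score}, $|\partial_z\Lambda_z(\pm\mu/24)|\le8\mu$, so $\Lambda_z(\pm\mu/24)\le1+8\mu|z|$. The function $\Lambda_z$ is convex and vanishes at $0$. Hence
\begin{equation}\label{eq:harnack}
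|\Lambda_z(a)|\le24|a|(1/\mu+8|z|)\qquad\text{for }|a|\le\mu/24 .
\end{equation}

Let $k_*$ be the last index with $t_{k_*}\le1/2$. Then $M_a^q(r)=\E_a^q\Psi$, where $\Psi=\mathbf 1_{m\le r}\,\E^q[g(Y)\mid z_{k_*}]$ is a function of $z_0,\dots,z_{k_*}$. Removing the force from these steps has $\sum u_j^2\le b^2$. By Lemma~\ref{lem:shift} with $\ell=L$, we can pass between $\E_a^q\Psi$ and $\E_a^0\Psi$, in either direction, at the cost of a factor $e^{CL/\mu}$ and a negligible term. Now split according to the last $k\le k_*$ with $|z_k|\le r$. By the Markov property,
\[
\E_a^0\Psi=\sum_{k\le k_*}\int_{-r}^rp_k^a(z)\Psi_k(z)\,dz,
\]
with functions $\Psi_k\ge0$ that do not depend on $a$. Apply \eqref{eq:harnack} to each term.
\end{proof}

\paragraph{Step 3: Paths that approach the barrier.}

\begin{lemma}\label{lem:near}
For $r\ge1/\mu$, we have $M_0^b(r)\le e^{2\theta\zeta+C\omega}M_0^{-b}(r)+C\delta$.
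\end{lemma}

\begin{proof}
For $1\le k\le n$, let $E_k$ be the event that the last visit to the core is at index $k$. Let $E_0$ be the event that $m\le r$ and $z_1,\dots,z_n\notin\mathcal C$. These events are disjoint. Their union contains $\{m\le r\}$, and by Lemma~\ref{lem:escape}(c) it coincides with $\{m\le r\}$ on $\mathcal G$.

Fix $k$ and work under $\Pp_0^b$. Let $l$ be the first index in $(k,n]$ with $t_l-t_{k+1}\ge1/2$, or $l=n$ if there is none. Define $z_j'=z_j-D_j$, where
\[
D_j=0\quad(j\le l),\qquad D_{j+1}=(1-h_j)D_j+2h_jb\quad(j\ge l).
\]
Then $0\le D_j\le2b$. From index $k$ on, $(z',Y)$ satisfies the recursion \eqref{eq:chain} with force $-b$ and noises $\xi_j+u_j$, where
\begin{align*}
\sqrt{2h_j}\,u_j&=2h_jb &&(k\le j<l),\\
\sqrt{2h_j}\,u_j&=h_j\mu(\tanh\mu z_j-\tanh\mu z_j') &&(l\le j<n),\\
\sqrt{2h-1}\,u_n&=(h-1)(2b-D_n)+h\mu(\tanh\mu z_n-\tanh\mu z_n').
\end{align*}
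If $l=n$, the differences of $\tanh$ vanish. If $l<n$, then on $\mathcal G\cap E_k$ we have $|z_j|\ge L/2$ for all $j\ge l$, so these differences are at most $Ce^{-\mu L}$ by \eqref{eq:tanh}. Also $t_l-t_k\le5/2$ and $4(h-1)^2/(2h-1)\le2H$. On $\mathcal G\cap E_k$ it follows that
\[
\sum u_j^2\le s^2:=2Hb^2+C\mu^{-2}.
\]
On the same event the path $z'$ also belongs to $E_k$, since it differs from $z$ only at indices with $t_j>1/2$ and $|z_j|\ge L/2$.

Take $\ell=\sqrt{2\log(K\mu)}$, so that $\ell s+s^2/2\le2\theta\zeta+C\omega$. Lemma~\ref{lem:shift}, applied conditionally on $z_k$, gives
\[
\E_0^b[g(Y);\mathcal G\cap E_k\mid z_k=z]\le e^{2\theta\zeta+C\omega}\,\E_0^{-b}[g(Y);E_k\mid z_k=z]+\frac1{K\mu}.
\]
If $z_k$ has density $p_k(z)$ under $\Pp_0^b$, then it has density $p_k(-z)$ under $\Pp_0^{-b}$. These agree for $k=0$. For $k\ge1$ only $z\in\mathcal C$ matters, and there Lemma~\ref{lem:score} gives $p_k(z)\le e^{10/\log\mu}p_k(-z)$. Integrate over $z$ and sum over $k$.
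\end{proof}

\paragraph{Step 4: Comparison of the two targets.}
Let $a\in\mathbb R$ and $B:=\min(P_a^-g,P_{-a}^-g)$. We claim that, for a suitable $C_0$,
\begin{equation}\label{eq:key}
P_a^+g\le P_a^-g+(\Gamma-1)B+C\delta .
\end{equation}
Put $A(r)=M_{a-b}^{-b}(r)$ and $\rho_0=4\log\mu/\mu$. The function $A$ is nondecreasing, and $[\rho_0,2\rho_0]$ contains at least $c\log\mu$ disjoint intervals of length $2b$. So there is $\rho\in[\rho_0,2\rho_0]$ with
\begin{equation}\label{eq:pigeon}
A(\rho)-A(\rho-2b)\le CA(2\rho_0)/\log\mu .
\end{equation}
Let $r_i=\rho+i/\mu$, and let $I\le\mu^2$ be the largest index with $r_I\le L/4$. Split $\{m>\rho\}$ into the events $S_i=\{r_i<m\le r_{i+1}\}$ for $0\le i<I$, and $S_I=\{m>r_I\}$.

Under $\Pp_{a+b}^b$, set $z_j'=z_j-2b$ for all $j$. Then $(z',Y)$ satisfies the recursion of $\Pp_{a-b}^{-b}$ with noises $\xi_j+u_j$, where $u_j$ is given by the last two formulas in the proof of Lemma~\ref{lem:near}, with $D_j\equiv2b$. On $\mathcal G\cap S_i$, Lemma~\ref{lem:escape}(c) and \eqref{eq:tanh} give
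\[
\sum u_j^2\le C\mu^2\big(He^{-4\mu r_i}+Ke^{-2\mu L}\big)\le C\mu^4e^{-4\mu r_i}.
\]
Apply Lemma~\ref{lem:shift} on each $S_i$ with $\ell=L$. Since $e^{-\mu r_i}\le\mu^{-4}$, the resulting factor is at most $1+e^{-\mu r_i}$. The shifted events remain disjoint, the shift changes $m$ by at most $2b$, and $e^{-\mu r_I}$ is negligible. Therefore
\begin{equation}\label{eq:split}
P_a^+g\le M_{a+b}^b(\rho)+P_a^-g-A(\rho-2b)+\sum_{i<I}e^{-\mu r_i}A(r_{i+1}+2b)+C\delta .
\end{equation}

If $|a|\ge3L$, then $|z_0|\ge L$ up to a negligible probability. By Lemma~\ref{lem:escape}(a), both $M_{a+b}^b(\rho)$ and $A(L/3)$ are negligible, and \eqref{eq:key} follows.

If $|a|<3L$, then $|(a+b)^2-(a-b)^2|\le CL/\mu$. Lemmas~\ref{lem:memory} and \ref{lem:near} give, with $\Gamma_1=e^{2\theta\zeta+C\omega}$,
\[
M_{a+b}^b(\rho)\le\Gamma_1A(\rho)+C\delta,\qquad A(r)\le e^{CL(r+1/\mu)}(B+C\delta).
\]
Since $CL\le\mu/2$, the sum in \eqref{eq:split} is at most $C\mu^{-2}(B+\delta)$. Using \eqref{eq:pigeon} and $L\rho_0\le C\omega$, we obtain
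\[
P_a^+g-P_a^-g\le\Big(\Gamma_1-1+\frac C{\log\mu}\Big)e^{C\omega}B+C\mu^{-2}B+C\delta .
\]
As $\Gamma_1\le C$, this proves \eqref{eq:key}.

\paragraph{Step 5: The recursion.}
Add $\Gamma$ times \eqref{eq:key} at $a$ to \eqref{eq:key} at $-a$, and use $B\le P_{-a}^-g$ in both. This gives
\begin{equation}\label{eq:pair}
(\Gamma P_a^++P_{-a}^+)g\le\Gamma\,(\Gamma P_{-a}^-+P_a^-)g+C(\Gamma+1)\delta .
\end{equation}
The two measures in parentheses are mirror images of each other.

Let $\check\sigma$ denote the mirror image of $\sigma$, and put $\sigma_1=\min(\sigma,\Gamma\check\sigma)$. Then $\sigma-\sigma_1$ is a nonnegative measure of mass $\mathcal E(\sigma)$, and $\check\sigma_1\le\Gamma\sigma_1$. Hence $\sigma_1=\Gamma\lambda+\check\lambda$ for the nonnegative measure $\lambda=(\Gamma\sigma_1-\check\sigma_1)/(\Gamma^2-1)$, whose mass is at most $1/(\Gamma+1)$. Integrating \eqref{eq:pair} against $\lambda$ shows that $\sigma_1$ contributes at most $C\delta$ to $\mathcal E(\sigma')$. The remainder $\sigma-\sigma_1$ contributes at most its mass. \qed

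\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If $\omega>c_0$, the claim is trivial for large $C$. Otherwise condition on the stepsizes, append one step of size $1$, and divide the $K+1$ steps into blocks. Since $\mathcal E(\sigma_0)=0$, Proposition~\ref{prop:block} gives $\mathcal E(\sigma)\le C/\mu$ for the last measure $\sigma$. This measure is the law of $Y=\mu\tanh(\mu x_{K,1}+\theta)+\xi$, with $\xi$ an independent standard Gaussian. Thus $\Pp(\pm Y>0)\le\Gamma/(1+\Gamma)+C/\mu$. If $\pm x_{K,1}\ge1$, then $\pm Y>0$ except with probability $C/\mu$. Finally, $\Gamma/(1+\Gamma)\le(1+e^{-2\theta\zeta})^{-1}+C\omega$. Average over the stepsizes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

\begin{proof}
Call a state \emph{inner} if $|x|\le4\mu$ and \emph{far} if $|x|\ge100\mu$. Call a period \emph{good} if all its noises satisfy $|\xi|\le\mu/100$. This fails with probability at most $e^{-c\mu^2}$. From \eqref{eq:F}, for $h\ge1$ and $s=\pm1$,
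\begin{equation}\label{eq:fold}
|F_h(x)|\le\max\{h\mu,\ (h-1)|x|-h\mu\}+h,\qquad -sF_h(x)\ge(h-1)sx-h\mu .
\end{equation}
In a good period, these bounds have three consequences.
\begin{itemize}
\item Steps of size $2$ or $5/2$ keep an inner state inner, and a step of size $7/4$ maps it into $[-1.8\mu,1.8\mu]$.
\item A step of size at least $2$ reverses the sign of any state that is not inner.
\item A state that starts the period far ends it far, with the same sign. Indeed, its modulus is at least $70\mu$ after the step $7/4$, and at least $17H^2\mu$ after the two steps $H$. Each of the $N_2\le H^2$ steps of size $2$ removes at most $3\mu$, and the steps $5/2$ increase the modulus. Every step reverses the sign, and the period has even length.
\end{itemize}
In Steps 1--3 we study one period from an arbitrary inner state.

\paragraph{Step 1: Reaching the barrier.}
Let $Z-b$ be the state after the step $7/4$, and let $p$ be the density of $Z$. We show that
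\begin{equation}\label{eq:dens}
p\ge\mu^{-C}\quad\text{and}\quad|(\log p)'|\le C\sqrt{\log\mu}\qquad\text{on }[-2,2].
\end{equation}
Suppose a state has density at least $\kappa$ on an interval $I$ of length at least $1$, and $|F_h'|\le\Lambda$ on $I$, where $\Lambda\ge1$ and $1\le h\le5/2$. Integrating the Gaussian kernel over a subinterval of length $1/\Lambda$ shows that the next state has density at least $c\kappa/\Lambda$ within distance $4$ of $F_h(I)$.

Consider the last $\lceil3\log\mu\rceil+5$ steps of the first run of steps $5/2$, and write $F=F_{5/2}$. The state before them is inner with probability at least $1/2$; condition on it. After one step, the density is at least $c$ within distance $4$ of some unit interval $I_1\subset[-4\mu,4\mu]$. As long as $I_j$ misses $[-1,1]$, put $I_{j+1}=F(I_j)\subset[-4\mu,4\mu]$. Outside $[-1,1]$ we have $1.45\le|F'|\le1.5$, so the lengths grow geometrically, and some $I_j$ with $j\le3\log\mu+2$ meets $[-1,1]$. At that time the density is at least $\mu^{-C}$ on $[-1,1]$.

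Since $|F'|\le3\mu^2$ and $F([-1,1])\supset[-2.4\mu,2.4\mu]$, the density one step later is at least $\mu^{-C}$ on $[-2.4\mu,2.4\mu]$. This interval is also covered by the images of $[1,2.4\mu]$ and $[-2.4\mu,-1]$, so each remaining step costs only a constant factor. Finally, $0\in F_{7/4}([1,2.4\mu])$, which proves the first bound in \eqref{eq:dens}.

The density $p$ is a mixture of translates of $\phi_{7/2}$. Splitting the mixture according to whether the center is within distance $r\ge2$ gives $|p'|\le rp+re^{-r^2/7}$. The choice $r=C\sqrt{\log\mu}$ proves the second bound.

\paragraph{Step 2: The period is a threshold test.}
Let $W_0$ be the state after the first step $H$. Let $W_1,\dots,W_n$ be the later states of the period, where $n=1+N_2+N_1$ is even. Denote their stepsizes and noises by $h_i$ and $\xi_i$, and put
\[
B_i=\prod_{j=1}^i(h_j-1),\qquad S=W_0+\sum_{i=1}^n(-1)^i\frac{\sqrt{2h_i}}{B_i}\xi_i,\qquad\Theta=\frac{2N_2+5+H}{H-1}\,\mu .
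\]
Then $0\le(H+2\zeta)\mu-\Theta\le4\mu/(H-1)$, and $B_n\ge(3/2)^{N_1}\ge\mu^{20}$. The sum in $S$ has variance at most $(2H+4N_2+4)/(H-1)^2\le C$. Hence
\begin{equation}\label{eq:S}
S=T_H(Z)+(H-1)b+\sqrt v\,\xi,\qquad 2H\le v\le2H+C,
\end{equation}
where $\xi$ is a standard Gaussian independent of $Z$.

The recursion $y_i=(h_i-1)y_{i-1}-h_i\mu$ sends $y_0=\Theta$ to $y_n=5\mu$. Iterating the second bound in \eqref{eq:fold} therefore gives
\begin{equation}\label{eq:test}
sW_n\ge5\mu+B_n(sS-\Theta),\qquad s=\pm1 .
\end{equation}
So if $|S|\ge\Theta+\mu^{-10}$, then $W_n$ is far and has the sign of $S$.

Suppose instead that $|S|\le\Theta-\mu^{-10}$ and the period is good. We claim that $W_n$ is inner. If $W_0$ is inner, then $|W_1|\le4H\mu$, and each of the $N_2\ge4H$ steps of size $2$ lowers the modulus by at least $\mu$ until the state is inner. If some $W_i$ with $i\ge1$ is inner, so are all later ones. If no $W_i$ is inner, the signs alternate, and \eqref{eq:test} with $s=\sgn W_0$ is an equality up to $B_ne^{-\mu^2}$. This would give $|W_n|<0$, which is impossible.

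\paragraph{Step 3: The probabilities of passing.}
Let $\chi(t)=\Pp(\sqrt v\,\xi\ge t)$ and $\Delta(z)=\Theta+\mu^{-10}-T_H(z)$. By \eqref{eq:S},
\[
Q_\pm:=\Pp\big(\pm S\ge\Theta+\mu^{-10},\ |Z|\le1.9\mu\big)=\int_{|z|\le1.9\mu}p(\pm z)\,\chi\big(\Delta(z)\mp(H-1)b\big)\,dz .
\]
We have $T_H(z)\le H\mu-(H-1)z$ for $z\ge0$, and $T_H(z)\le0.95H\mu$ for $-1.9\mu\le z\le0$. Also $Hb\le C\mu/\log\mu$. Hence all arguments of $\chi$ lie in $[\zeta\mu,3H\mu]$. We use the Mills ratio bounds
\begin{equation}\label{eq:mills}
\frac tv\le-(\log\chi)'(t)\le\frac tv+\frac1t\qquad(t>0).
\end{equation}
On the interval $I_0=[\log\mu/\mu,\,2\log\mu/\mu]$ we have $T_H\ge H\mu-3H\log\mu/\mu$. Together with \eqref{eq:dens}, this gives
\begin{equation}\label{eq:rate}
Q_\pm\ge\mu^{-C}\chi\big(2\zeta\mu+4H\log\mu/\mu\big)\ge\mu^{-C'}e^{-\zeta^2\mu^2/H}.
\end{equation}

For a constant $C_1>3$, let $\mathcal M$ be the part of the domain of integration where $T_H\ge H\mu-C_1H\log\mu/\mu$. Then $\mathcal M\subset[0,2C_1\log\mu/\mu]$. By \eqref{eq:mills}, the factor $\chi$ off $\mathcal M$ is at most $\mu^{-\zeta(C_1-3)/3}$ times its minimum on $I_0$. By \eqref{eq:dens}, we can fix $C_1$ so that the complement of $\mathcal M$ contributes at most $Q_\pm/\mu$.

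On $\mathcal M$, \eqref{eq:dens} gives $|\log(p(z)/p(-z))|\le C/\log\mu$, and \eqref{eq:mills} gives
\[
\log\frac{\chi(\Delta-(H-1)b)}{\chi(\Delta+(H-1)b)}=2(H-1)b\Big(\frac\Delta v+\mathcal O(1/\mu)\Big)=b\Delta+\mathcal O(1/\log\mu).
\]
There we also have $-C\mu/H\le\Delta-2\zeta\mu\le CH\log\mu/\mu$. Hence \eqref{eq:odds} holds with $Q_+/Q_-$ in place of $\hat w/(1-\hat w)$.

Since $-(\log\chi)'\le2\mu$ in the relevant range, the event $\{||S|-\Theta|<\mu^{-10},\ |Z|\le1.9\mu\}$ has probability at most $C\mu^{-9}(Q_++Q_-)$. By \eqref{eq:rate}, the same bound holds for the event that the period is not good. So the period ends far with sign $\pm$ with probability $Q_\pm(1+\mathcal O(\mu^{-9}))$. It ends neither far nor inner with probability $\mathcal O(\mu^{-9})(Q_++Q_-)$.

These estimates are uniform over inner starting states. Sum them over the first period that does not end in an inner state. By \eqref{eq:rate} and the lower bound on $R$, such a period exists except with probability $\mu^{-9}$. By the upper bound on $R$, the initial state is inner and all periods are good, except with probability $\mu^{-9}$. After $R$ periods the state is therefore far with probability $1-\mathcal O(\mu^{-9})$, and the probability $\hat w$ that it is positive satisfies \eqref{eq:odds}.

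\paragraph{Step 4: Cooling.}
This step uses only that the first coordinate has modulus at least $\mu$ with probability $1-\mathcal O(\mu^{-4})$, and is positive with probability $\hat w$. Work in $\mathbb R^d$. Let $y_0$ be the state before cooling, $y_j$ the state after $j$ cooling steps, and $s=\sgn y_{0,1}$. By induction,
\[
y_j=\frac\mu j\sum_{i<j}\tanh(\mu y_{i,1}+\theta)\,e_1+G_j,\qquad G_j\sim\cN\big(0,(1+1/j)I_d\big),
\]
with $G_j$ independent of $y_0$. Suppose $|y_{0,1}|\ge\mu$ and $|G_{j,1}|\le\mu/3$ for all $j\le J$. Another induction gives $sy_{j,1}\ge\mu/2$ for all $j$, so each $\tanh$ is within $\mu^{-2}$ of $s$. This event fails with probability $\mathcal O(\mu^{-4})$. Since $\|y_J-s\mu e_1-G_J\|\le2\mu$ always, its $L^2$ norm is at most $C/\mu$. Rescaling $G_J$ to identity covariance costs a further $\sqrt d/(2J)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{sec:corproof}

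\begin{proof}
We have $\pi(x_1\ge\mu/2)\to w$. So if $\Pp(x_{K,1}\ge1)\le w-c'$ for a fixed $c'>0$, then $\cW_2(\nu_K,\pi)=\Omega(\mu)$, which exceeds $\epsilon$ for large $\mu$.

For (i), apply Theorem~\ref{thm:lower} with $H'=H+A\log^2\mu$ in place of $H$. If $\log(K\mu)\le\mu^2/(4H')$, then $\zeta\le1/2$ and $\omega\le1/\log\mu+A^{-1/2}$. A large constant $A=A(\theta)$ gives the required gap $c'$.

For the lower bound in (ii), fix $\zeta_1<1$ and suppose $\log(K\mu)\le\zeta_1^2\mu^2/H$. Then $\omega\to0$, and Theorem~\ref{thm:lower} again gives a gap.

For the upper bound, apply Theorem~\ref{thm:upper} with $\min(H,\mu^2/\log\mu)$ in place of $H$. Take $\zeta=1+(\log\mu)^{-1/2}$, the least admissible $R$, and $J=\lceil\sqrt d/\epsilon\rceil$. For large $\mu$, \eqref{eq:odds} gives $\hat w\ge w+c(\theta)(\log\mu)^{-1/2}$. Before cooling, insert one step whose size is $1/2$ or $2$ according to an independent coin. Except with probability $e^{-c\mu^2}$, the first choice preserves the sign of a far state, the second reverses it, and both leave its modulus at least $\mu$. We can therefore choose the bias of the coin so that the state is positive with probability exactly $w$. Step 4 of Appendix~\ref{sec:upperproof} now gives $\cW_2(\nu_K,\pi)\le C/\mu+\epsilon/2$. A period has $\mathcal O(\mu^4)$ steps, so $\log K\le\zeta^2\mu^2/H+\mathcal O(\log\mu)$.
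\end{proof}

\subsection{Proof of Theorem~\ref{thm:kinetic}}

\begin{proof}
Constants in this proof may depend on $\theta$. By reflection, a schedule that works for $\theta$ also works for $-\theta$.

\paragraph{Step 1: Two moves.}
The coefficients and the noise covariance extend continuously to $\gamma\in[0,\infty]$. At $\gamma=\infty$, the position is unchanged and the velocity is redrawn from $\cN(0,I_d)$; we call this a \emph{reset}. At $\gamma=0$, the step is $(x,v)\mapsto(x+2v-2\nabla f(x),\,v-2\nabla f(x))$. Since $\nabla f$ is globally Lipschitz, the law of $x_K$ is $\cW_2$-continuous in the finitely many frictions. It is thus enough to reach an error below $\epsilon$ with frictions in $[0,\infty]$.

The position noise of one step has variance $2\gamma\int_0^2\psi_1^2=2\psi_2(2)-\psi_1(2)^2$. So a reset followed by one step acts on the position exactly as an LMC step of size $h=\psi_2(2)$. Every $h\in(0,2]$ is obtained in this way. Call this move $\mathsf L_h$.

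Let $\mathsf D$ be a reset followed by two steps with $\gamma=0$. With $\tau(x)=\tanh(\mu x+\theta)$, substitution shows that it acts on the first coordinate by
\[
\mathsf Dx=-3x+2\mu\tau(x)+2\mu\,\tau\big(2\mu\tau(x)-x+2v\big),\qquad v\sim\cN(0,1).
\]
If $|v|\le\mu/100$, then up to errors $e^{-c\mu^2}$,
\begin{equation}\label{eq:D}
\begin{gathered}
\mathsf Dx=4\mu\sgn x-3x\quad(0.1\mu\le|x|\le1.9\mu),\qquad \mathsf Dx=-3x\quad(|x|\ge3\mu),\\
|\mathsf Dx|\le3\max(|x|,3\mu)\quad\text{for all }x .
\end{gathered}
\end{equation}
Within a period these errors are magnified only polynomially, so we omit them.

Let $G(z)=2\mu(1+\tanh\mu z)-3z$ for $z\ge0$. This function is concave, and it attains its maximum $G_*\in[4\mu-1,4\mu]$ at a point $z_*=\mathcal O(\log\mu/\mu)$. Choose integers $i,j$ with
\[
t:=3^{-i}\mu\in[4\sqrt{\log\mu},12\sqrt{\log\mu}),\qquad 3^j\in[\mu^{400},3\mu^{400}).
\]
One period consists, in this order, of
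\[
\mathsf L_{1+1/\mu}^{200},\quad\mathsf D^i,\quad\mathsf L_{7/4},\quad\mathsf D^{j+1},\quad\mathsf L_2^N,
\]
where $N$ is chosen so that $|2\mu N-3^jG_*|\le2\mu$ and the number of moves is even.

Inner states are as before, but \emph{far} now means $|x|\ge\mu^{203}$. Call a period good if the standard Gaussian variable of each move has modulus at most $\mu/100$, and the alternating partial sums of the noises in $\mathsf L_2^N$ have modulus at most $\mu^{202}$. This fails with probability at most $e^{-c\mu^2}$. The pathwise statements below refer to good periods.

By \eqref{eq:fold} and \eqref{eq:D}, a far state has modulus at least $\mu^3/2$ after $\mathsf L_{7/4}$, and at least $3^j\mu^3$ after $\mathsf D^{j+1}$. It then loses at most $3\mu N\le7\mu3^j$. Every move reverses its sign, so it ends the period far with the same sign. We now start a period from an inner state.

\paragraph{Step 2: Reaching the barrier.}
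A move $\mathsf L_{1+1/\mu}$ keeps the state inner, and it lands in $\{|x|\le\mu^{-1/2}\}$ with probability at most $\mu^{-1/2}$. From an inner state outside this set it produces $s(\mu+u)$, where $s=\pm1$ and $u$ is Gaussian with mean in $[-6,6]$ and variance $2+2/\mu$. The state after $200$ such moves therefore has this form, except with probability $\mu^{-99}$.

If $|u|\le2.7t$, then by \eqref{eq:D} the moves $\mathsf D^i$ produce the inner state $s(\mu+(-3)^iu)$, and $\mathsf L_{7/4}$ maps it into $[-1.8\mu,1.8\mu]$. For large $\mu$,
\[
\Pp(|u|>2.7t)\le e^{-1.7t^2},\qquad\Pp\big(|(-3)^iu-4\mu/3|\le1\big)\ge\mu^{-1}e^{-t^2/2}.
\]
Let $Z-b$ be the state after $\mathsf L_{7/4}$. Since $F_{7/4}(\pm7\mu/3)=o(1)$, the density of $Z$ is at least $c\mu^{-1}e^{-t^2/2}$ on $[-1,1]$. It is at most $1$ everywhere.

\paragraph{Step 3: A noiseless test.}
Suppose $|Z-b|\le1.8\mu$, and let $X$ be the state after the next move $\mathsf D$. If $|\tanh\mu Z|<1/2$, then $|X|\le3\mu+1$. Otherwise the last $\tau$ in the formula for $\mathsf D$ equals $\sgn Z$, and
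\[
X=3b+\sgn(Z)\,G(|Z|),\qquad -1.5\mu\le G(|Z|)\le G_* .
\]
In both cases $X\ge-G_*+2b$. So the modulus of $X$ can reach $G_*$ only on the positive side.

Since $G'\ge-3$, we have $X\ge G_*+b$ when $Z\in[z_*,z_*+b/3]$. This has probability at least $Q:=c\mu^{-2}e^{-t^2/2}\ge\mu^{-75}$. The borderline event $|X-G_*|\le\mu^{-100}$ requires $Z>0$ and $|G(Z)-G_*+3b|\le2\mu^{-100}$. By concavity $|G'(Z)|\ge b/\mu$ there, so this event has probability at most $C\mu^{-98}$. All the exceptional events so far have total probability at most $C\mu^{-17}Q$.

If $X\ge G_*+\mu^{-100}$, the modulus after the remaining $j$ moves $\mathsf D$ is at least $3^jG_*+\mu^{300}/2$. By \eqref{eq:fold}, the period then ends far, with the deterministic sign $(-1)^{j+N}$. If $|X|\le G_*-\mu^{-100}$, that modulus is at most $3^jG_*-\mu^{300}/2$. As long as the state is not inner, each move $\mathsf L_2$ reverses its sign and lowers its modulus by $2\mu$, up to a cumulative noise of at most $\mu^{202}$. It must therefore become inner, and then it stays inner.

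\paragraph{Step 4: Conclusion.}
Run $\lceil\mu^{76}\rceil$ periods, and sum over the first period that does not end in an inner state. With probability $1-\mathcal O(\mu^{-17})$, the final state is far and has sign $(-1)^{j+N}$. As in Appendix~\ref{sec:corproof}, a random choice between $\mathsf L_{1/2}$ and $\mathsf L_2$ makes it positive with probability exactly $w$. Then apply $\mathsf L_1,\mathsf L_{1/2},\dots,\mathsf L_{1/J}$ with $J=\lceil\sqrt d/\epsilon\rceil$. By Step 4 of Appendix~\ref{sec:upperproof}, the error is at most $C/\mu+\epsilon/2<\epsilon$. The number of iterations is $\mathcal O(\mu^{476})+2J\le\mu^{500}$.
\end{proof}

\end{document}
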